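# Cutpoint Budgets and Robustness in the Logical Analysis of Numerical Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anthony and Ratsaby bounded the error of classifiers for binarized numerical data in terms of the robustness $\gamma$ of the cutpoints. We ask how far their bound can be improved by any algorithm that uses at most $B$ cutpoints in total. Suppose that $m$ observations are labelled, without noise, by a union of $N$ boxes with $l$ $\gamma$-robust cutpoints in each of $d$ attributes, and let $\Lambda=\log\min\{1/\gamma,m/d\}$. For fixed $d\ge5$, $l$ and $N\ge(dl+1)^5$, and for large $\Lambda$, the optimal worst-case expected error has order $\Lambda/m$ if $dl\le B<(3d-1)l$, order $(\log\Lambda)/m$ if $(3d-1)l\le B<3dl$, and order $1/m$ if $B\ge3dl$. We also show that, for fixed $\eta>0$ and $dl\le B\le(3-\eta)dl$, their bound has the optimal order in $d,l,N,\gamma$ and $m$ together, provided that $d$, $N/l$ and $m$ are large enough, $N\le(l+1)^{d/2}$ and $\gamma\le1/(2l+2)$.

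*Keywords:* Logical analysis of data, Cutpoints, Generalization error, Lower bounds, Improper learning

## 1. Cutpoints in the logical analysis of data

### 1.1. Binarization and hypotheses

Logical analysis of data (LAD) handles a numerical observation $x\in[0,1)^d$ by comparing each attribute $x_j$ with a finite set of *cutpoints* [4, 5]. A cutpoint $a$ of attribute $j$ gives the Boolean variable $\mathbb I[x_j\ge a]$, and it *separates* two observations if this variable differs on them. The cutpoints divide $[0,1)^d$ into *cells*. A classifier is *based on* the cutpoints if it is constant on every cell.

A conjunction of these variables and their negations describes a box, and a LAD hypothesis is the indicator function of a union of boxes. We write $H_N(l)$ for the set of hypotheses given by $l$ cutpoints in each attribute and at most $N$ boxes based on them. Not every cutpoint need appear in a box. Throughout, $1\le l\le N$, $\log$ means $\log_2$, $[n]=\{1,\dots,n\}$, and
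$$V=Nd\log(l+1).$$

### 1.2. Robustness

Following Anthony and Ratsaby [2], we call $h$ *$\gamma$-robust* on a labelled observation $(x,y)$ if $h(x)=y$ and each $x_j$ is at distance at least $\gamma$ from every cutpoint that $h$ has in attribute $j$. When all attributes have the same parameters, their theorem reads as follows. With probability at least $1-\delta$, every $h\in H_N(l)$ that is $\gamma$-robust on a random sample of size $m$ has error less than
$$\frac2m\left(d(l+2)\log\frac{16}\gamma+N+2Nd\log(l+2)+\log\frac2\delta\right).\tag{1}$$

This led them to suggest a trade-off between the number of cutpoints and their robustness. We study that trade-off from below, by asking how many cutpoints an algorithm needs before poor robustness stops costing it accuracy. For $d\ge5$ and large enough $N$, the cost falls in two steps. It is logarithmic in $1/\gamma$ below $(3d-1)l$ cutpoints, doubly logarithmic from there until $3dl$, and bounded from then on.

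## 2. Assessing the best possible accuracy

### 2.1. The probabilistic framework

A sample consists of $m$ independent draws from a distribution $P$ on $[0,1)^d\times\{0,1\}$. The error of a classifier $f$ is $\mathrm{er}_P(f)=P\{(x,y):f(x)\ne y\}$. As is customary, we leave routine questions of measurability aside.

Bounds for consistent hypotheses generally contain a logarithmic factor [3]. Hanneke [11] removed it by majority voting. Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy [1] showed that three voters suffice in expectation, and Rawal and Zhivotovskiy [13] showed that they suffice with high probability. We shall use the following result.

**Theorem 2.1** ([13, Proposition 2.2]). *Suppose that the labels are given by a member of a class of VC-dimension $v\ge1$. Apply one deterministic rule, which returns a consistent member of the class, to each of two independent samples of size $m$. Let $\omega$ be the $P$-measure of the set on which both outputs err. Then $(\mathbb E\,\omega^k)^{1/k}\le62400(v+k)/m$ for every integer $k\ge1$.*

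The closest earlier lower bound is that of Bousquet, Hanneke, Moran and Zhivotovskiy [6], which builds on an idea of Daniely and Shalev-Shwartz [8]. For classes with infinite hollow star number, they show that an algorithm whose output must lie in the target class cannot always avoid the logarithmic factor. Our algorithms may leave the target class, and we find exactly how many extra cutpoints they need.

A doubly logarithmic lower bound appears in [1] for one particular voting scheme, with an adversarially chosen consistent rule. The doubly logarithmic rate found here is instead the optimum over all algorithms with a given budget.

### 2.2. Robust distributions, and budgets

**Definition 2.2.** A distribution $P$ is *$\gamma$-robust* if some $h\in H_N(l)$, called the target, is $\gamma$-robust on $P$-almost every $(x,y)$.

**Definition 2.3.** An algorithm has *budget* $B$ if its output is always based on at most $B$ cutpoints in total. We put
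$$R_B=\inf\ \sup_P\ \mathbb E\,\mathrm{er}_P(\text{output}),$$
where the infimum is over algorithms with budget $B$ and the supremum is over $\gamma$-robust $P$.

The algorithm may be randomized, and it knows $d,l,N,\gamma$ and $m$. It may share its cutpoints among the attributes in any way and label the cells arbitrarily. There is no limit on its computation.

## 3. The optimal error bounds

Let $\Lambda=\log\min\{1/\gamma,m/d\}$. The main result gives the order of $R_B$ for every budget at least that of the target.

**Theorem 3.1.** *Fix $d\ge5$, $l\ge1$ and $N\ge(dl+1)^5$. Whenever $\Lambda$ is sufficiently large,*
$$R_B=\begin{cases}\Theta(\Lambda/m)&\text{if } dl\le B<(3d-1)l,\\[2pt] \Theta((\log\Lambda)/m)&\text{if }(3d-1)l\le B<3dl,\\[2pt] \Theta(1/m)&\text{if } B\ge3dl.\end{cases}$$
*The implied constants, and the required size of $\Lambda$, depend only on $d$, $l$ and $N$.*

Away from the two thresholds, we also obtain the dependence on $d$, $l$ and $N$.

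**Theorem 3.2.** *For every $\eta\in(0,1]$ there is a $C$ such that the following holds. If $d\ge C$, $Cl\le N\le(l+1)^{d/2}$, $0<\gamma\le1/(2l+2)$ and $m\ge V$, then*
$$R_B=\begin{cases}\Theta\big((V+dl\Lambda)/m\big)&\text{if } dl\le B\le(3-\eta)dl,\\[2pt] \Theta(V/m)&\text{if }B\ge3dl.\end{cases}$$
*The implied constants depend only on $\eta$.*

When $m\ge d/\gamma$, the first line has the order of (1) at fixed $\delta$. In this range, therefore, no algorithm improves on (1) by more than a constant factor, even with $2.99$ times as many cutpoints as the target. With three times as many, the term involving $\gamma$ disappears.

## 4. Cutpoint selection

The cutpoint minimization problem of [4] asks for the fewest cutpoints that separate the positive observations from the negative ones. In our setting an optimal solution has at most $dl$ cutpoints. The first lower bound in each theorem therefore applies to it, however ties are broken and whatever patterns are built afterwards. It also applies to any weighted selection rule that stays within the stated budget.

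For the upper bounds, fix a deterministic *base rule*. Given a finite set of labelled observations, it returns a member of $H_N(l)$ that is $\gamma$-robust on the set if there is one, and otherwise a consistent member if there is one. The base rule has budget $dl$. The majority vote of its outputs on three disjoint subsamples has budget $3dl$.

The intermediate budget needs a new procedure, and two definitions. Let $a^{(j)}_1(h)<\dots<a^{(j)}_l(h)$ be the cutpoints of $h$ in attribute $j$. A sequence $h_1,h_2,\dots$ is *homogeneous* if, for each $j,r,r'$, the inequality
$$a_r^{(j)}(h_i)<a_{r'}^{(j)}(h_{i'})$$
holds either for all $i<i'$ or for none. (This is the notion of an indiscernible sequence from model theory.)

Say that $x$ *changes in attribute $j$* between $h$ and $h'$ if the two hypotheses have different numbers of cutpoints in attribute $j$ that are at most $x_j$. Given $g_1,\dots,g_5$, say that $g_i$ *dissents* on $x$ if it disagrees with their majority vote. We call $x$ *good* if at most one $g_i$ dissents on it and the following hold:

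- if $g_1$ dissents, $x$ does not change in attribute 1 between $g_4$ and $g_5$;
- if $g_3$ dissents, $x$ does not change in attribute 1 between $g_1$ and $g_2$, or between $g_4$ and $g_5$;
- if $g_5$ dissents, $x$ does not change in any attribute between $g_1$ and $g_2$, or between $g_1$ and $g_3$.

`Five-Hypothesis Cutpoint Selection`

1. Let $T=\lceil\Lambda\rceil$ and $L=(T+1)(T+2)$. Let $K$ be the least power of two with $K\ge L^{2^{dl^2}}$.
2. Form $2K$ disjoint subsamples of size $\lfloor m/(2K)\rfloor$, indexed by a binary vector space. Fix $K$ distinct linear hyperplanes of that space. For each, apply the base rule to the union of the subsamples it indexes, obtaining $h_1,\dots,h_K$.
3. Find a homogeneous subsequence of length $L$, and divide it into $T+1$ consecutive segments of length $T+2$.
4. Choose one of the first $T$ segments uniformly. Let $g_3$ be its last term, and choose $(g_1,g_2)$ uniformly from its $T$ consecutive pairs that precede $g_3$. Independently, choose $(g_4,g_5)$ uniformly from the first $T$ consecutive pairs of the last segment.
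5. For attribute 1, select the cutpoints of $g_2$ and $g_4$. For every other attribute, select those of $g_1$, $g_3$ and $g_5$.
6. Label each cell by the majority vote of $g_1,\dots,g_5$ at its good points, or by 0 if it has none.

This uses at most $2l+3(d-1)l=(3d-1)l$ cutpoints. Lemmas 5.3 and 5.4 show that steps 3 and 6 can be carried out.

## 5. Proofs of the error bounds

We begin with the upper bounds. We then reduce the lower bounds to questions about separating finite sets of labelled points, and construct suitable sets.

### 5.1. Upper bounds

Let $\Pi$ be the growth function of $H_N(l)$.

**Lemma 5.1.** *For $t\ge2dl$ we have $\log\Pi(t)\le4V+2dl\log(et/(2dl))$. The VC-dimension of $H_N(l)$ is at most $13V$.*

**Proof:** Write $h$ as a union of exactly $N$ boxes, some possibly empty. Its *type* records, for each box and attribute, the index of the cutpoint (if any) at the lower end and at the upper end. There are at most $(l+1)^{2dN}=2^{2V}$ types.

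Fix a set $Y$ of $t$ points, and call $(x,i)$ an *incidence* if $x\in Y$ lies in box $i$. For each cutpoint of each attribute $j$, consider the incidences whose box has this cutpoint as a lower end, and choose one with least $x_j$, if there is one. Do the same for upper ends, with greatest $x_j$. At most $2dl$ incidences are chosen.

The type and the set of chosen incidences determine these least and greatest values. Shrink each box to the closed box with these values as its ends, discarding it if a value is missing. This does not alter its intersection with $Y$. Hence
$$\Pi(t)\le2^{2V}\left(\frac{etN}{2dl}\right)^{2dl}.$$
Since $\log(x+1)/x$ is decreasing, $l\log N\le N\log(l+1)$, and the first claim follows.

If $t\ge13V$ points were shattered, then $dl\le V$ would give $t/V\le4+2\log(et/(2V))$. This is false for $t/V\ge13$. □

**Proposition 5.2.** *Let $m\ge dl$. With probability at least $1-\delta$, every $h\in H_N(l)$ that is $\gamma$-robust on the sample has error $O((V+dl\Lambda+\log(1/\delta))/m)$. Moreover,*
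$$R_{dl}=O\big((V+dl\Lambda)/m\big),\qquad R_{3dl}=O(V/m).$$
*All the constants are absolute.*

**Proof:** For $\epsilon m\ge8$, the probability that some consistent hypothesis has error above $\epsilon$ is at most $2\Pi(2m)2^{-\epsilon m/2}$ [3]. Use this with Lemma 5.1 if $m/d\le1/\gamma$, and use (1) otherwise. This proves the first claim, and integrating over $\delta$ bounds $R_{dl}$.

A majority of three errs only where two of the voters err. So Theorem 2.1, with $k=1$, bounds $R_{3dl}$. □

We now analyse the procedure of Section 4.

**Lemma 5.3.** *Every sequence of $L^{2^{dl^2}}$ members of $H_N(l)$ has a homogeneous subsequence of length $L$. In a homogeneous sequence, the following hold for each attribute $j$.*

*(a) If $i<i'<k<k'$, no point changes in attribute $j$ both between $h_i$ and $h_{i'}$ and between $h_k$ and $h_{k'}$.*

*(b) Let $i<i'<i''$. Suppose that $h_{i'}$ has a cutpoint in attribute $j$ separating $z$ and $w$, while $h_i$ and $h_{i''}$ have none. Then both points change in attribute $j$ between $h_i$ and $h_{i''}$. Also, no $h_k$ with $k<i$ or $k>i''$ separates them in attribute $j$.*

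**Proof:** We omit the superscript $(j)$. If $r'\le r$, the relation "$i<i'$ and $a_r(h_i)<a_{r'}(h_{i'})$" is transitive. If $r'>r$, the relation "$i<i'$ and $a_r(h_i)\ge a_{r'}(h_{i'})$" is transitive. A partial order on $t^2$ elements has a chain or an antichain of size $t$. Applying this to each of the $dl^2$ triples $(j,r,r')$ in turn gives the subsequence.

If (a) failed at $x$, there would be an $r$ such that exactly one of $a_r(h_i),a_r(h_{i'})$ is at most $x_j$. There would likewise be an $r'$ for $h_k,h_{k'}$. The inequality for $(j,r,r')$ would then hold for one pair of indices and fail for another, contradicting homogeneity.

For (b), say that $z_j<a_r(h_{i'})\le w_j$. Homogeneity makes $a_r$ monotone along the sequence. So one of $a_r(h_i),a_r(h_{i''})$ is at most $z_j$ and the other exceeds $w_j$. This proves the first claim. A cutpoint of $h_k$ in $(z_j,w_j]$ would lie strictly between these two numbers, which homogeneity forbids when $k<i$ or $k>i''$. □

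**Lemma 5.4.** *Let $g_1,\dots,g_5$ be homogeneous. The cutpoints selected in step 5 separate any two good points with different majority votes.*

**Proof:** Suppose that $z$ and $w$ are such points and are not separated. Let $D$ be the set of $i$ for which $g_i$ separates them in attribute 1. Then $2,4\notin D$. If $i$ is odd and $i\notin D$, then $g_i(z)=g_i(w)$, so $g_i$ dissents on one of the two points.

First suppose that $3\in D$. By Lemma 5.3(b), $1,5\notin D$. Each point has at most one dissenter, so we may assume that $g_1$ dissents on $z$ and $g_5$ on $w$. Then $g_2$ dissents on neither, and so it separates them in some attribute $j$, necessarily with $j\ne1$. Neither $g_1$ nor $g_3$ separates them in attribute $j$. By Lemma 5.3(b), $w$ changes in attribute $j$ between $g_1$ and $g_3$. This contradicts the goodness of $w$.

Now suppose that $3\notin D$, and that $g_3$ dissents on $z$, say. All changes in this paragraph are in attribute 1. If $g_1$ does not dissent on $w$, then $1\in D$. As $2\notin D$ and $z$ does not change between $g_1$ and $g_2$, it follows that $w$ does. Since $w$ is good, $g_5$ then does not dissent on $w$. In the same way, if $g_5$ does not dissent on $w$, then $w$ changes between $g_4$ and $g_5$, and $g_1$ does not dissent on $w$. At least one of $g_1,g_5$ does not dissent on $w$, so both changes occur. This contradicts Lemma 5.3(a). □

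**Proposition 5.5.** *For fixed $d,l,N$ and large $\Lambda$, we have $R_{(3d-1)l}=O((\log\Lambda)/m)$.*

**Proof:** The number $K$ is bounded by a polynomial in $\Lambda\le\log m$. So $\log K=O(\log\Lambda)$ and, for large $\Lambda$, $2K\le m$. Let $\epsilon=\max_i\mathrm{er}_P(h_i)$. Let $\omega$ be the maximum, over $i\ne i'$, of the measure of the set on which $h_i$ and $h_{i'}$ both err.

Each $h_i$ is trained on at least $m/4$ observations. Proposition 5.2 and a union bound give $\mathbb E\,\epsilon=O(\Lambda/m)$.

Any two training sets consist of a common part and two disjoint parts of equal size, at least $m/8$. Conditionally on the common part, the two hypotheses come from the same consistent rule applied to independent samples. Theorem 2.1, with $k=\log K$, therefore gives
$$\mathbb E\,\omega\le(K^2)^{1/k}\cdot\frac{62400(13V+k)}{m/8}=O\Big(\frac{\log\Lambda}m\Big).$$

Now fix the sample and consider step 4. The output can err on $(x,y)$ only if two of the $g_i$ err there, or if exactly one errs and $x$ is not good. The first event has measure at most $10\omega$. In the second, the hypothesis that errs is the dissenter.

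By Lemma 5.3(a), in each attribute $x$ changes between at most two consecutive pairs of the homogeneous subsequence. So, conditionally on $g_1$, the change excluded by the first condition for goodness has probability at most $2/T$. Conditionally on $g_3$, the changes excluded by the second have probability at most $4/T$. Conditionally on $g_5$, those excluded by the third have probability at most $2d/T$, because they require a change within the chosen segment.

The expected error is thus at most $10\,\mathbb E\,\omega+(2d+6)\,\mathbb E\,\epsilon/T=O((\log\Lambda)/m)$. □

### 5.2. From finite configurations to lower bounds

We work on the grid $\{0,1,\dots,nl\}^d$, placed in $[0,1)^d$ by dividing by $nl+1$. For $c\in[nl]$, the *cut* $c$ is the test $x_j\ge c$. On the grid, any cutpoint either separates nothing or acts as a cut.

For $0\le r<l$, *slot* $r$ of an attribute consists of the cuts $rn+1,\dots,rn+n$. A *grid target* is a member of $H_N(l)$ with one cut in each slot of each attribute, realized halfway between grid values. If $\gamma\le1/(2nl+2)$, it is $\gamma$-robust on every grid point that it classifies correctly.

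The next lemma adapts the idea in [6, 8] of hiding a deleted point among points that happen not to have been sampled. We need to do this at two scales at once. For $b$ dividing $n$, divide $[n]$ into $b$ equal intervals, called *bins*.

**Lemma 5.6.** *Let $S$ be a list of labelled grid points, possibly with repetitions, divided into blocks $S_1,\dots,S_M$. For $a\in[n]$, let $E_{i,a}\subseteq S_i$ have at most $s$ entries. Let $0<\rho\le1$, and suppose that:*

1. *for $a\ne a'$, the lists $E_{i,a}$ and $E_{i,a'}$ share at most $s'$ entries, and share none if $a,a'$ lie in different bins;*
2. *for each $\theta\in[n]^M$, some grid target is 0 at the origin and is correct on all entries outside $\bigcup_iE_{i,\theta_i}$;*
3. *every classifier based on at most $B$ cutpoints errs on an entry in each of at least $\rho M$ blocks.*

*Suppose also that $\gamma\le1/(2nl+2)$, that $b\ge64/\rho^4$, and that $q>0$ satisfies*
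$$4qsm\le\ln n,\qquad4qs'm\le\ln b,\qquad q(|S|+Mns)\le1.$$
*Then $R_B\ge\rho Mq/2$.*

**Proof:** Pad each $E_{i,a}$ to exactly $s$ entries by adding new copies of the origin, labelled 0. Let $P_\theta$ give mass $q$ to each entry outside $\bigcup_iE_{i,\theta_i}$. Put the remaining mass, which does not depend on $\theta$, on one more such copy of the origin. Then $P_\theta$ is $\gamma$-robust. We regard samples as sequences of entries.

Choose $\theta$ uniformly. By averaging, we may assume that the algorithm is deterministic. In every block where its output errs on an original entry, mark the first such entry. It suffices to show, for each $i$, that the probability $\pi$ of marking an entry of $E_{i,\theta_i}$ is at most $\rho/2$. The expected error is then at least $q(\rho M-\rho M/2)$.

Fix $i$ and the other coordinates of $\theta$, and write $P_a$ for the distribution with $\theta_i=a$. Restoring mass $q$ to each entry of $E_{i,a}$ gives a measure $Q$ that does not depend on $a$. Its total mass is $1+p$, where $p=qs\le1$. If $\chi_a$ is the indicator that the sample avoids $E_{i,a}$, then $P_a^m=\chi_aQ^m$.

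For a bin $I$, put $W_I=n^{-1}\sum_{a\in I}\chi_a$. The values $a$ for which $E_{i,a}$ contains the marked entry all lie in one bin. Hence $\pi\le\int\max_IW_I\,dQ^m$, and the Cauchy–Schwarz inequality gives
$$\pi^2\le(1+p)^m\sum_I\int W_I^2\,dQ^m.$$
If $E_{i,a}$ and $E_{i,a'}$ share $t$ entries, then
$$(1+p)^m\int\chi_a\chi_{a'}\,dQ^m=\big((1+p)(1-p+qt)\big)^m\le e^{2qtm}.$$
Treating $a=a'$ and $a\ne a'$ separately, we obtain
$$\pi^2\le\frac{e^{2qsm}}n+\frac{e^{2qs'm}}b\le\frac2{\sqrt b}\le\frac{\rho^2}4.\qquad\square$$

### 5.3. The two thresholds

For $\theta\in[n]$ and $x\in\{0,\dots,n\}^5$, let $\varphi_\theta(x)$ be the parity of the number of coordinates of $x$ that are at least $\theta$. The *error set* of a labelled point $(x,y)$ is $\{\theta:\varphi_\theta(x)\ne y\}$. Let $G_0$ consist of:

- all labelled points with empty error set;
- those with error set $\{a\}$, for some $a$, whose coordinates lie in $\{0,a-1,a,n\}$.

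Let $G_b$ consist of $G_0$ together with:

- the labelled points with error set $\{a\}$ whose coordinates are $a-1$, $a$ or multiples of $n/b$;
- those whose error set is a bin $(u,v]$ and whose coordinates lie in $\{0,u,v,n\}$.

Both sets are invariant under permutations of the coordinates. Sets of cuts $A_1,\dots,A_d\subseteq[n]$ *resolve* $G$ if any five of them, assigned to the five coordinates, separate every two points of $G$ that have different labels.

A *chain* of length $k\le5$ consists of distinct indices $j_1,\dots,j_k$ and integers
$$0=u_1\le v_1\le u_2\le v_2\le\dots\le u_k\le v_k=n$$
such that $A_{j_i}\cap(u_i,v_i]=\emptyset$ for each $i$. Its *holes* are the intervals $(v_i,u_{i+1}]$ for $1\le i<k$, which may be empty. Define
$$z=(v_1,u_2,v_3,\dots),\qquad w=(u_1,v_2,u_3,\dots),$$
with zeros after the $k$th coordinate. Label $z$ by $k\bmod2$, and give $w$ the opposite label.

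When $A_{j_i}$ is assigned to coordinate $i$, these two points are not separated. For $v\le u$, the sum $\mathbb I[v\ge\theta]+\mathbb I[u\ge\theta]$ is odd exactly when $\theta\in(v,u]$. So the error set of $z$ is the union of the odd-numbered holes, and that of $w$ is the union of the even-numbered holes.

Our way of finding chains is related to the moving-knife argument in fair division [9].

**Lemma 5.7.** *Let $d\ge5$, and suppose that $A_1,\dots,A_d$ resolve $G_0$. Then either $\sum_j|A_j|\ge3d$, or one of the sets has two elements and all the others have three.*

**Proof:** No $A_j$ is empty, since that would give a chain of length one. Also, the following is impossible for distinct $j_1,j_2,j_3$ and for $\alpha_1\le\alpha_2$ in $[n]$:

(∗) $A_{j_1}$ has no element below $\alpha_1$, $A_{j_2}$ has none strictly between $\alpha_1$ and $\alpha_2$, and $A_{j_3}$ has none above $\alpha_2$.

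Indeed, if $\alpha_1<\alpha_2$ there would be a chain with holes $\{\alpha_1\}$ and $\{\alpha_2\}$. If $\alpha_1=\alpha_2$, omitting $j_2$ would give a chain with the single hole $\{\alpha_1\}$. In either case $z,w\in G_0$.

Suppose that some set is a singleton, say $A_1=\{c\}$. Every other set has an element above $c$, for otherwise (∗) would hold with $\alpha_1=\alpha_2=c$. If $A_j$ and $A_{j'}$ each had just one, say $e\ge e'$ respectively, then (∗) would hold for $(1,j,j')$ and $(c,e)$. So the other sets have at least $2d-3$ elements above $c$ in total. By symmetry they have as many below $c$. Hence $\sum_j|A_j|\ge4d-5\ge3d$.

Suppose next that two sets have two elements each, say $A_1=\{c_1<c_2\}$ and $A_2=\{e_1<e_2\}$ with $c_1\le e_1$. For $j\ge3$, the impossibility of (∗) has three consequences.

- Taking $(2,j,1)$ and $(e_1,\max\{e_1,c_2\})$ shows that $A_j$ has an element in $(e_1,c_2)$.
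- Taking $(2,1,j)$ and $(c_1,c_2)$ shows that it has an element above $c_2$.
- It also has an element below $e_1$. If $c_2\le e_2$, take $(j,2,1)$ and $(e_1,e_2)$. Otherwise take $(j,1,2)$ and $(c_1,c_2)$.

Suppose that two such sets $A_j,A_{j'}$ had exactly three elements, with middle elements $a\ge a'$ respectively. Then the indices $2,j,j',1$ and the intervals
$$(0,e_1-1],\quad(e_1-1,a-1],\quad(a,c_2],\quad(c_2,n]$$
would form a chain with holes $\emptyset,\{a\},\emptyset$, and again $z,w\in G_0$. Hence $\sum_j|A_j|\ge2+2+3+4(d-3)=4d-5\ge3d$.

In the remaining case, at most one set has two elements and all the others have at least three. □

**Lemma 5.8.** *Let $d\ge5$, and suppose that $A_1,\dots,A_d$ resolve $G_b$. Then $\sum_j|A_j|\ge3d$.*

**Proof:** If not, then by Lemma 5.7 we may assume that $|A_1|=2$ and $|A_2|=\dots=|A_5|=3$. Among these four triples, let $A_{j_1}$ have the largest first element, $\alpha_1$. Among the other three, let $A_{j_2}$ have the largest second element, $\alpha_2$. Of the last two, let $A_{j_3}$ have the larger third element, $\alpha_3$, and let $A_{j_4}$ be the other.

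Then $A_{j_1}$ has no element below $\alpha_1$, $A_{j_2}$ has none in $(\alpha_1,\alpha_2)$, $A_{j_3}$ has none in $(\alpha_2,\alpha_3)$, and $A_{j_4}$ has none above $\alpha_3$. If $\alpha_2\le\alpha_1$, then (∗) holds for $(j_1,j_3,j_4)$ and $(\alpha_1,\max\{\alpha_1,\alpha_3\})$. If $\alpha_1<\alpha_2$ and $\alpha_3\le\alpha_2$, it holds for $(j_1,j_2,j_4)$ and $(\alpha_1,\alpha_2)$. So $\alpha_1<\alpha_2<\alpha_3$, and we have a chain of length four with holes $\{\alpha_1\},\{\alpha_2\},\{\alpha_3\}$.

Suppose that some bin contains at least two of the $\alpha_i$. Delete the intervals of the chain lying between those holes, and shorten the two neighbouring intervals so that the bin becomes a single hole. The new chain has this hole and at most one other, which is a singleton. Its points $z,w$ lie in $G_b$, a contradiction.

So the $\alpha_i$ lie in three different bins. One of these, say $(u,v]$, contains no element of $A_1$. Shorten the intervals on either side of the corresponding hole, so that the first ends at $u$ and the second starts at $v$. Between them insert $(u,v]$, with index 1.

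We now have a chain of length five. Two of its holes are empty and are located at multiples of $n/b$. The other two are singletons, in positions $(3,4)$, $(1,4)$ or $(1,2)$. In each case one position is odd and the other is even. So each of $z,w$ has a singleton error set $\{a\}$, with coordinates that are $a-1$, $a$ or multiples of $n/b$. Both lie in $G_b$, again a contradiction. □

**Proof of Theorem 3.1:** The upper bounds are in Propositions 5.2 and 5.5.

For the first two lower bounds, let $G$ be $G_0$ or $G_b$. For each set $J$ of five attributes and each choice of slots $(r_j)_{j\in J}$, put a translated copy of $G$ in the list $S$. In this copy, $(x,y)$ has coordinates $r_jn+x_j$ for $j\in J$, zero in the other attributes, and label $y+\sum_{j\in J}r_j\bmod2$. There are $c_0=\binom d5l^5$ copies, and $|S|\le2c_0(n+1)^5$. Take $M=\rho=1$, and let $E_{1,a}$ consist of the entries whose error set in $G$ contains $a$.

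For $\theta\in[n]$, use the cuts $rn+\theta$ in every attribute, and index the resulting cells by $\{0,\dots,l\}^d$. Let the target be the union of the cells whose index has odd sum and at most five nonzero coordinates. There are at most $(dl+1)^5\le N$ of these. On the copy of $x$, the target equals $\varphi_\theta(x)+\sum_{j\in J} r_j\bmod2$. So it is correct outside $E_{1,\theta}$.

Suppose that a classifier based on at most $B$ cutpoints is correct on all of $S$. In each attribute $j$, take a slot containing the fewest of its cuts, and translate those cuts to a set $A_j\subseteq[n]$. Then $A_1,\dots,A_d$ resolve $G$, and $\sum_j|A_j|\le B/l$. By Lemmas 5.7 and 5.8, this is impossible for $G_0$ when $B<(3d-1)l$, and for $G_b$ when $B<3dl$.

Let $n=2^{\lfloor\Lambda/7\rfloor}$, so that $m\ge n^7$ and $\gamma\le n^{-7}$. We apply Lemma 5.6 twice.

- For $G_0$, use singleton bins, $s=4^5c_0$, $s'=0$ and $q=\ln n/(4sm)$. The conditions hold for large $\Lambda$, and give $R_B=\Omega(\Lambda/m)$.
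- For $G_b$, take $b=2^{\lfloor(\log\Lambda)/6\rfloor}$, $s=c_0((b+3)^5+4^5)$, $s'=4^5c_0$ and $q=\ln b/(4s'm)$. Here $4qsm=O(\Lambda^{5/6}\log\Lambda)$, which is at most $\ln n$ for large $\Lambda$. The other conditions also hold, and give $R_B=\Omega((\log\Lambda)/m)$.

The last lower bound is standard [10]. Suppose that grid targets with $n=1$ shatter $D$ grid points, where $2\le D\le m$, and that $\gamma\le1/(2l+2)$. Give mass $1/m$ to each of $D-1$ of the points and the remaining mass to the last, and label them at random. Each of the $D-1$ points is unseen with probability at least $1/4$, and is then misclassified with probability $1/2$. So, for every $B$,
$$R_B\ge\frac{D-1}{8m}.\tag{2}$$
Taking $D=2$ completes the proof. □

### 5.4. Dependence on all the parameters

We first account for the term $V/m$. The construction with dyadic rectangles is that of Pach and Tardos [12], as used for VC-dimension in [7]. We include a proof because we need it on a prescribed grid.

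**Lemma 5.9.** *If $d\ge16$, $l+1\le N\le(l+1)^{d/2}$, $\gamma\le1/(2l+2)$ and $m\ge V$, then $R_B=\Omega(V/m)$ for every $B$.*

**Proof:** Let $t=\lfloor\log(l+1)\rfloor$, and identify $\{0,\dots,2^t-1\}$ with the binary strings of length $t$. For $i\in[t]$ and strings $u,v$ of lengths $i-1$ and $t-i$, let $F(u,v)$ be the rectangle of pairs $(x,y)$ such that $x$ begins with $u0$ and $y$ begins with $v0$. There are $t2^{t-1}$ such rectangles. Given arbitrary bits $\sigma(u,v)$, consider the equations
$$x_i+y_{t+1-i}\equiv\sigma(x_1\cdots x_{i-1},\,y_1\cdots y_{t-i})\pmod2\qquad(i\in[t]).$$
Each $x$ determines $y$, so there are $2^t$ solutions.

If $F(u,v)$ contains a solution, then $\sigma(u,v)=0$. Conversely, if $\sigma(u,v)=0$, the prefixes $u0$ and $v0$ satisfy equation $i$. Equations $i-1,\dots,1$ then determine the rest of $y$, and equations $i+1,\dots,t$ determine the rest of $x$. So the solutions meet exactly the rectangles with $\sigma=0$.

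Represent a rectangle $[a,a']\times[c,c']$ by the point $(a,l-a',c,l-c')$. Represent a pair $(x,y)$ by the box of points that are coordinatewise at most $(x,l-x,y,l-y)$. This preserves incidence, and every such box contains the origin. Thus unions of $2^t$ boxes containing the origin shatter $t2^{t-1}$ points of $\{0,\dots,l\}^4$.

Place this point set in each of $\lfloor d/8\rfloor$ disjoint groups of four attributes, with zeros in the other groups. By taking products of boxes, we see that unions of $2^t$ boxes shatter all these points together. Now make $\lfloor N/2^t\rfloor$ copies of the whole configuration, distinguished by their values in $\lceil d/2\rceil$ further attributes. Grid targets with $n=1$ then shatter
$$D=\lfloor N/2^t\rfloor\lfloor d/8\rfloor\,t2^{t-1}$$
points. Since $V/128\le D\le V$, the result follows from (2). □

**Proposition 5.10.** *Let $\eta\in(0,1]$ and $k=\lceil24/\eta\rceil$. Suppose that $d\ge k^2$, $N\ge2k^3l$ and $B\le(3-\eta)dl$. If an integer $n\ge64(6/\eta)^4$ satisfies $\gamma\le1/(4nl)$ and $m\ge n^2dl$, then*
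$$R_B\ge c(\eta)\,\frac{dl\log n}m$$
*for some $c(\eta)>0$ depending only on $\eta$.*

**Proof:** We use the points of chains of length three: $z(a)=(a-1,a,n)$ with label 1, and $w(a)=(0,a-1,a)$ with label 0, for $a\in[n]$. The union of the two boxes
$$\{x_1\ge\theta\},\qquad\{x_2<\theta\le x_3\}\tag{3}$$
classifies all of them correctly except $z(\theta)$ and $w(\theta)$. The point $(n,0,n)$ lies in both boxes.

Any three sets of at most two cuts can be ordered so that they fail to separate some $z(\alpha_1)$ from some $w(\alpha_2)$. To see this, enlarge the sets to exactly two elements each. Put first a set with the largest minimum. Of the other two, put second one with the larger maximum, and let $\alpha_1<\alpha_2$ be its elements. Then (∗) holds.

Reserve $k$ attributes for *addresses*, which are vectors of multiples of $n$. Any grid target places different addresses in different cells. Since $(l+1)^k\ge lk^3$, we can give a separate address to each pair $(r,\tau)$, where $r$ is a slot and $\tau$ is an ordered triple of distinct elements of $[k]$.

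From the other attributes, form $g=\lfloor d/k\rfloor-1$ groups of size $k$. There is one block for each pair $(i,r)$ of a group and a slot, so $M=gl$. For each $\tau$ and $a$, block $(i,r)$ contains copies of $z(a)$ and $w(a)$, placed as follows:

- the address is that of $(r,\tau)$;
- the attributes $\tau$ of group $i$ hold $z(a)$ or $w(a)$, with $rn$ added to each coordinate;
- the attributes $\tau$ of every other group hold $(rn+n,rn,rn+n)$;
- all remaining attributes are zero.

Let $E_{(i,r),a}$ consist of the entries of this block with parameter $a$. These lists are disjoint, and each has $s=2k(k-1)(k-2)$ entries.

Given $\theta\in[n]^M$, give the attributes of group $i$ the cuts $rn+\theta_{(i,r)}$. At address $(r,\tau)$ use two boxes. The first imposes the first condition of (3), translated by $rn$, on the attributes $\tau$ of every group $i$, with parameter $\theta_{(i,r)}$. The second does the same with the second condition. This uses $sl\le N$ boxes, none containing the origin. An entry of block $(i,r)$ satisfies the conditions in all groups other than $i$, so it is classified as in (3). Thus condition 2 of Lemma 5.6 holds.

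Now take a classifier based on at most $B$ cutpoints. Call block $(i,r)$ *full* if the classifier has at least $3(k-2)$ cuts in slot $r$ of the attributes of group $i$, counted together. In a block that is not full, some three attributes have at most two cuts each in that slot, and so the classifier errs on an entry.

Since $d\ge k^2$, we have $(k-2)g\ge(1-2/k)^2d\ge(1-\eta/6)d$. The proportion of full blocks is therefore at most
$$\frac{(3-\eta)dl}{3(k-2)gl}\le\frac{1-\eta/3}{1-\eta/6}\le1-\frac\eta6.$$
Apply Lemma 5.6 with singleton bins, $s'=0$, $\rho=\eta/6$ and $q=\ln n/(4sm)$. Here $q(|S|+Mns)=Mn\ln n/(2m)\le1$. As $M\ge dl/(2k)$, the result follows. □

**Proof of Theorem 3.2:** Take $C=2k^3$, with $k$ as above. Proposition 5.2 gives the upper bounds, and Lemma 5.9 gives $R_B=\Omega(V/m)$ for all $B$. For $B\le(3-\eta)dl$, put
$$n=\left\lfloor\min\left\{\frac1{4l\gamma},\sqrt{\frac m{dl}}\right\}\right\rfloor.$$
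Then $\Lambda\le\log(4l(n+1)^2)$, and so $dl\Lambda\le3V+2dl\log(n+1)$. If $n<64(6/\eta)^4$, the bound of Lemma 5.9 already has the required order. Otherwise, take the larger of that bound and the bound of Proposition 5.10. □

## 6. Conclusions

Under the conditions of Theorem 3.1, the worst-case cost of poor robustness depends sharply on the total number of cutpoints an algorithm may use. The logarithmic term in the bound of Anthony and Ratsaby is unavoidable below $(3d-1)l$ cutpoints. From that budget onwards it can be reduced to a double logarithm. Removing it altogether takes exactly the $3dl$ cutpoints used by a majority of three hypotheses. Under the conditions of Theorem 3.2, and for $m\ge d/\gamma$, their bound also has the optimal dependence on $d$, $l$ and $N$.

We have treated noise-free data, with the same $l$ and $\gamma$ in every attribute. We have not determined the thresholds for $d\le4$ or for small $N$. The procedure of Section 4 has very large constants, and we make no claim about its efficiency.
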